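# Propose-Test-Resample: Exact Rényi Privacy of Deletion-Closed Tests under Poisson Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) pays for its sensitivity test with privacy budget, a safety margin and a failure probability. Wang et al. (NeurIPS 2022) bounded the Rényi differential privacy (RDP) of PTR on a Poisson batch. We show that all three costs can disappear when the family of safe batches is closed under deleting records. Our algorithm tests the batch exactly, redraws it if it is unsafe, and hides the number of draws.

Suppose a mechanism satisfies the usual batch-by-batch amplified RDP bound $\varepsilon$ on safe batches, at sampling rate $q$ and order $1<\alpha<1/q$. Then our algorithm has RDP at most $\max\{\varepsilon,\varepsilon_0\}$ on all datasets, where $\varepsilon_0\approx\alpha q^2/2$ for small $\alpha q$. For Gaussian noise with multiplier $\sigma$, we determine the worst-case RDP exactly. When $q\le1/9$, it equals that of the ordinary subsampled Gaussian mechanism at every order in $[2,1/q-1]$ if and only if $e^{1/\sigma^2}\ge(2-2q)/(1-2q)$. For small $q$ this means $\sigma\lesssim1.2$.

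For larger $\sigma$, a one-draw variant attains the Gaussian cost on any bounded range of orders $\alpha\ge2$, using a margin. As an application, we give a robust SGD algorithm whose corruption bias is dimension-free for large batches and which, in the range above, has the RDP guarantee of plain DP-SGD. Its running time can be exponential in the number of corrupted records per batch.

## 1 Introduction

Many statistics have small sensitivity on typical inputs and large sensitivity on a few. Propose-Test-Release [DL09] exploits this by checking privately that the input is far from the bad ones. Wang, Mahloujifar, Wang, Jia and Mittal [WMW+22] brought PTR to private SGD. They run it on a Poisson batch and bound its RDP, so that many iterations can be composed.

Their algorithm has three costs. The Laplace test consumes privacy budget. A safe batch is usually rejected unless it is about $b\log(1/\delta_0)$ records away from every unsafe one, where $b$ is the Laplace scale. An unsafe batch passes with probability $\delta_0$, and this event dominates the RDP at large orders.

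We ask how far these results can be improved. The natural limit is the RDP of the subsampled Gaussian mechanism at the proposed sensitivity, as though every batch were safe. We reach this limit for *hereditary* safety conditions, those that survive the deletion of records. The trimmed sum used in [WMW+22] has a condition of this kind.

**Technical Overview.** We first compute the exact worst-case RDP of the algorithm of [WMW+22] (Theorem 4.1). For the noise scales of their main experiments and small $q$, it is at least 2.5 times the limit at order 2. A better analysis therefore cannot close the gap.

We replace the noisy test by exact rejection: draw Poisson batches until one is safe. A new record $x$ now has two effects. It can enter the batch, and it shifts probability towards batches that have room for it. By heredity, both effects are governed by one number, the probability $a$ that the accepted batch has room for $x$. Lowering $a$ from 1 creates the second effect but weakens the first. Optimizing over $a$ shows that the cost of the test enters through a maximum instead of a sum (Theorem 4.3).

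A two-dimensional sum query approaches every value of $a$, so the analysis is exact for Gaussian noise (Theorem 4.4). Comparing a lognormal variable with a Pareto variable then gives the sharp threshold on $\sigma$ (Theorem 4.5). We also treat larger noise (Theorem 4.6) and show that heredity cannot simply be dropped (Proposition 4.7).

**Applications in ML.** The safety condition need not concern sensitivity. It can be a cap on the batch size, a quota per data source, or a bound on the scatter matrix of the batch gradients. The last choice makes SGD robust. Suppose an $\eta\le1/10$ fraction of the records is corrupted and the honest gradients have covariance at most $\nu^2I$. For large batches the bias is then $O(\nu\sqrt\eta)$ (Theorem 5.1). Norm trimming can have bias of order $\eta R$, where $R$ is the clipping norm, and this can be larger by a factor of order $\sqrt{\eta d}$.

## 2 Related Work

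PTR is due to Dwork and Lei [DL09], and [RZW23] extends it to data-dependent privacy losses. Harrison and Manurangsi [HM26] study optimal thresholding under approximate RDP. The closest work to ours is [WMW+22], the only earlier RDP analysis of subsampled PTR that we know.

A hereditary promise can also be removed by Lipschitz extension [BBDS13, KNRS13], but vector-valued queries need not extend with the same constant [RS16]. Any pure-DP algorithm extends to all inputs at twice the privacy cost [BCSZ18]. Our setting differs from both in that the query is evaluated on a random batch.

Repeating a private algorithm until it succeeds was analyzed by Liu and Talwar [LT19], with a factor-two loss under pure DP, and by Papernot and Steinke [PS22] under RDP. We borrow random stopping from [LT19]. Those analyses require each trial to be private, which our exact test is not. Truncated Poisson sampling [CGH+24, Gan25] enforces a batch-size cap by discarding records and accounts for an additional privacy cost. One-sided randomization, which we use in Theorem 4.6, appears in one-sided DP [KDH+20].

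Spectral bounds are the standard certificate in robust mean estimation [DKK+17]. Private versions privatize a filter [LKKO21], stabilize a convex relaxation [KMV22], or use the exponential mechanism [HKM22]. These works give polynomial-time algorithms. Our application does not, but it needs no change to the noise or the RDP accountant of DP-SGD [ACG+16].

## 3 Background

**Rényi Differential Privacy.** Datasets are finite multisets, and $S+x$ denotes $S$ with one more record. The datasets $S$ and $S+x$ are adjacent. When we sum over batches $T\subseteq S$, repeated records are treated as distinct.

For finite measures $P,Q$ and $t\notin[0,1]$, write $E_t(Q\|P)=\int Q^tP^{1-t}$, using densities with respect to a common measure. The integrand is jointly convex and homogeneous. Hence $E_t$ cannot increase under post-processing, and

$$E_t\Big(\sum_i u_iQ_i\,\Big\|\,\sum_i v_iP_i\Big)\le\sum_i u_i^t\,v_i^{1-t}\,E_t(Q_i\|P_i)\qquad(u_i,v_i>0).\tag{1}$$

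**Definition 3.1** ([Mir17]). An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $E_t(\mathcal A(S+x)\|\mathcal A(S))\le e^{(\alpha-1)\varepsilon}$ for all $S,x$ and both $t\in\{\alpha,1-\alpha\}$.

The two values of $t$ correspond to the two directions of the Rényi divergence. RDP adds under adaptive composition.

**Poisson subsampling.** A Poisson batch contains each record independently with probability $q\in(0,1)$. Throughout, $p=1-q$. Define

$$A_t(\sigma)=E_t\big(p\,\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big),\qquad \varepsilon_{\rm SG}(\alpha)=\frac{\log A_\alpha(\sigma)}{\alpha-1}.$$

Mironov, Talwar and Zhang [MTZ19] prove that $A_{1-\alpha}\le A_\alpha$ for $\alpha>1$. Thus $\varepsilon_{\rm SG}$ is the exact worst-case RDP of the subsampled Gaussian mechanism. Note that $A_2=1+q^2(e^{1/\sigma^2}-1)$.

**Safe batches.** A family $\mathcal H$ of batches is *hereditary* if $\varnothing\in\mathcal H$ and $T+x\in\mathcal H$ implies $T\in\mathcal H$. The family may depend on earlier outputs, but not otherwise on the dataset.

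**Definition 3.2.** A mechanism $\mathcal M$ defined on $\mathcal H$ has *batchwise RDP* $\varepsilon$ at order $\alpha$ if, whenever $T+x\in\mathcal H$ and $t\in\{\alpha,1-\alpha\}$,

$$E_t\big(p\,\mathcal M(T)+q\,\mathcal M(T+x)\,\big\|\,\mathcal M(T)\big)\le e^{(\alpha-1)\varepsilon}.\tag{2}$$

This is the quantity bounded in the amplification proofs of [MTZ19] and [WMW+22]. We require it only on safe batches.

The *Gaussian case* is $\mathcal M(T)=f(T)+\mathcal N(0,\sigma^2\tau^2I_d)$, where $\|f(T+x)-f(T)\|\le\tau$ whenever $T+x\in\mathcal H$. Each pair $\mathcal M(T),\mathcal M(T+x)$ is then a post-processing of $\mathcal N(0,\sigma^2),\mathcal N(1,\sigma^2)$. So the left side of (2) is at most $A_t(\sigma)$, and the batchwise RDP is $\varepsilon_{\rm SG}(\alpha)$. The global sensitivity of $f$ may be infinite.

## 4 Resampling and Rényi Differential Privacy

This section states our privacy results. All proofs are in Appendix A.

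### 4.1 The exact cost of the noisy test

The algorithm of [WMW+22] takes queries $f_1,f_2$ of global sensitivity 1 and a proposal $\tau\in(0,1)$. Let $\Delta(T)$ be the distance from the Poisson batch $T$ to the nearest dataset where $f_2$ has local sensitivity above $\tau$. The algorithm releases $\widehat\Delta=\Delta(T)+\mathrm{Lap}(0,b)$. If $\widehat\Delta>b\log(1/(2\delta_0))$, where $\delta_0\le1/2$, it also releases $f_2(T)$ with Gaussian noise of scale $\sigma\tau$. Otherwise it releases $f_1(T)$ with scale $\sigma$.

**Theorem 4.1 (Exact RDP of subsampled PTR).** *Let $P=\mathrm{Lap}(0,b)\otimes\mathcal N(0,\sigma^2)$, $Q=\mathrm{Lap}(1,b)\otimes\mathcal N(1,\sigma^2)$ and $C_t=E_t(pP+qQ\|P)$. For every $\alpha>1$, the worst-case RDP of this algorithm over $f_1,f_2$ is*

$$\frac1{\alpha-1}\log\max_{t\in\{\alpha,1-\alpha\}}\max\big\{C_t,\ (1-\delta_0)A_t(\sigma)+\delta_0A_t(\sigma\tau)\big\}.$$

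At order 2,

$$C_2=1+q^2\Big(e^{1/\sigma^2}\big(\tfrac23e^{1/b}+\tfrac13e^{-2/b}\big)-1\Big)>A_2(\sigma).$$

As $\alpha\to\infty$, the $\delta_0$ term makes the RDP grow like $\alpha/(2\sigma^2\tau^2)$, whereas $\varepsilon_{\rm SG}$ grows like $\alpha/(2\sigma^2)$.

### 4.2 Propose-Test-Resample

> **Algorithm 1: Propose-Test-Resample**
>
> **Input:** dataset $S$, hereditary family $\mathcal H$, mechanism $\mathcal M$ on $\mathcal H$, rate $q$, stopping probability $\gamma\in[0,1)$.
>
> 1. With probability $\gamma$, return $\bot$.
> 2. Draw a Poisson batch $T\subseteq S$.
> 3. If $T\in\mathcal H$, return $\mathcal M(T)$. Otherwise go to step 1.

**Remark 4.2.** **(1)** The algorithm only tests membership in $\mathcal H$. It computes no margin and never rejects a safe batch.

**(2)** If $\gamma>0$, the expected number of draws is at most $1/\gamma$ on every dataset. If $\gamma=0$, the algorithm always returns an answer. The number of draws must stay hidden; see [AR23] on timing leaks from rejection sampling.

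**(3)** The trimmed sum of [WMW+22] drops the $F$ vectors of largest norm, with ties broken in a fixed order. For this query, take the batches with at most $F$ vectors of norm above $\tau$. Within this family, adding a record adds at most one retained vector, and its norm is at most $\tau$. So the Gaussian case applies.

**(4)** For any query $f$, the batches on all of whose subsets $f$ is $\tau$-Lipschitz form a hereditary family.

**Why the test can be free: a motivating calculation.** Let $J$ indicate that the accepted batch has room for $x$, and let $a=\mathbb EJ$. Let $\ell$ be the Gaussian likelihood ratio, so that $\mathbb E\ell^2=e^{1/\sigma^2}$. To first order in $q$, adding $x$ gives likelihood ratio $1+q(J\ell-a)$. Its variance is $q^2(ae^{1/\sigma^2}-a^2)$. If $e^{1/\sigma^2}\ge2$, this is largest at $a=1$, which is the case with no constraint. The next theorems make this precise.

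### 4.3 RDP of Propose-Test-Resample

For $1<\alpha<1/q$, define

$$\varepsilon_0(\alpha)=\frac1{\alpha-1}\log\frac{(1-q)^\alpha}{1-\alpha q}\ \le\ \frac{\alpha q^2}{2(1-q)(1-\alpha q)}.$$

**Theorem 4.3 (General mechanisms).** *Suppose $\mathcal M$ has batchwise RDP $\varepsilon\ge0$ at order $\alpha>1$ on a hereditary family. Then, for every $\gamma$, Algorithm 1 is $(\alpha,\varepsilon+\log(1/p))$-RDP. If $\alpha<1/q$, it is also*

$$\big(\alpha,\ \max\{\varepsilon,\varepsilon_0(\alpha)\}\big)\text{-RDP}.$$

The bound holds however small the acceptance probability is. To state the exact Gaussian value, let

$$h_t(a;A)=\frac{(1-a)p^t+aA}{(p+qa)^t}.$$

**Theorem 4.4 (Exact RDP in the Gaussian case).** *Let $\gamma=0$, $d\ge2$ and $\alpha>1$. The supremum of the RDP of Algorithm 1 over all hereditary families and all queries in the Gaussian case is*

$$\varepsilon^*(\alpha)=\frac1{\alpha-1}\log\max_{t\in\{\alpha,1-\alpha\}}\ \max_{0\le a\le1}h_t\big(a;A_t(\sigma)\big).$$

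**Theorem 4.5 (Sharp threshold).** *Let $q\le1/9$. Then $\varepsilon^*(\alpha)=\varepsilon_{\rm SG}(\alpha)$ for every real $\alpha\in[2,1/q-1]$ if and only if*

$$e^{1/\sigma^2}\ge\frac{2-2q}{1-2q}.\tag{3}$$

As $q\to0$, the threshold tends to $\sigma=1/\sqrt{\log2}\approx1.201$. The main experiments of [WMW+22] use $\sigma=1.1$, for which (3) holds whenever $q\le0.11$.

Under (3), no further improvement is possible at these orders. Consider any algorithm that agrees with the subsampled Gaussian mechanism on datasets in $\mathcal H$. If $\{x\}\in\mathcal H$ and $\|f(\{x\})-f(\varnothing)\|=\tau$, the pair $\varnothing,\{x\}$ already costs it $\varepsilon_{\rm SG}(\alpha)$.

### 4.4 Larger noise and non-hereditary conditions

When (3) fails, a margin restores the Gaussian cost. Let $\Delta^+(T)$ be the least number of records whose addition takes $T$ outside $\mathcal H$. It is 0 if $T\notin\mathcal H$, and it may be infinite.

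**Theorem 4.6 (One draw, any noise level).** *In the Gaussian case, fix $\bar\alpha\ge2$ and set $s=\min\{1,\ p^{2\bar\alpha}(e^{1/\sigma^2}-1)\}$. Draw one Poisson batch $T$. Return $\bot$ with probability $(1+s)^{-\Delta^+(T)}$, and otherwise return $\mathcal M(T)$. This algorithm is $(\alpha,\varepsilon_{\rm SG}(\alpha))$-RDP for all $\alpha\in[2,\bar\alpha]$.*

This variant also never uses an unsafe batch. Unlike the algorithm of [WMW+22], it gives no fallback answer after a failed test. Table 1 evaluates our formulas at the two noise multipliers that [WMW+22] use with PTR.

| | $\sigma=1.1$ | $\sigma=2.2$ |
|---|---|---|
| Subsampled Gaussian, no test | 1.285 | 0.230 |
| PTR of [WMW+22], $b=1$ | $\ge3.244$ | $\ge1.283$ |
| Algorithm 1 | 1.285 | 0.378 |
| Theorem 4.6 | 1.285 | 0.230 |

*Table 1: worst-case $\varepsilon(2)/q^2$ in the limit $q\to0$.*

In the Gaussian case, Theorem 4.3 gives $(\alpha,\rho\alpha)$-RDP for all $\alpha>1$, with $\rho=1/(2\sigma^2)+\log(1/p)$ independent of $\tau$. A standard packing argument shows that a large margin alone cannot give such a guarantee.

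**Proposition 4.7.** *Fix $q,\sigma,\rho$ and a margin $k$. There are a real-valued query $f=f_2$ of global sensitivity 1 and a $\tau>0$ for which no algorithm has both of the following properties.*

1. *It is $(\alpha,\rho\alpha)$-RDP for all $\alpha>1$.*
2. *Whenever $\Pr[\Delta(T)\ge k]\ge0.99$ for the Poisson batch $T$, its output is within total variation distance $0.1$ of $f(T)+\mathcal N(0,\sigma^2\tau^2)$.*

## 5 Private and Robust SGD by Resampling

**Attack Model.** At each iteration, each of $n$ records supplies a vector $g_i\in\mathbb R^d$ of norm at most $R$. This vector depends only on that record and on earlier outputs. An unknown set $G$ of $n-F$ honest records supplies gradients of convex, differentiable losses. The other $F$ vectors are arbitrary.

The goal is to minimize the average honest loss $\mathcal L$ over a closed convex set of diameter $D$. We assume that at every point of this set the honest gradients have empirical covariance at most $\nu^2I$. Write $m=qn$ and $\eta=(F+1)/n$.

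**Baseline: norm trimming.** Let the honest gradients be spread evenly over $\pm Re_1,\dots,\pm Re_{d-1}$, so that $\nu=R/\sqrt{d-1}$. Let every corrupted vector be $(R/2)e_d$. Norm trimming removes honest vectors first. Unless it exhausts them, both branches of the aggregator of [WMW+22] keep every corrupted vector. The bias, after dividing by $m$, is then of order $\eta R$.

**Robust SGD by resampling.** Let $\bar g_T$ be the mean of the batch, and take

$$\mathcal H=\Big\{T:\ \sum_{i\in T}(g_i-\bar g_T)(g_i-\bar g_T)^\top\preceq\lambda I\Big\}.$$

This family is hereditary, because the scatter in direction $v$ equals $\min_c\sum_{i\in T}(\langle g_i,v\rangle-c)^2$. At each iteration, run Algorithm 1 with $\gamma=0$ and

$$\mathcal M(T)=\sum_{i\in T}g_i+\mathcal N(0,\sigma^2R^2I).$$

Then take a projected gradient step. The level $\lambda$ and the learning rate are hyperparameters fixed in advance.

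**Theorem 5.1.** *Let $q\le1/9$, and run $N$ iterations.*

1. *If (3) holds, the algorithm is $(\alpha,N\varepsilon_{\rm SG}(\alpha))$-RDP for all $\alpha\in[2,1/q-1]$, for any $\lambda\ge0$.*
2. *Suppose $\eta\le1/10$ and $\lambda=2m\nu^2+4R^2\log(d/q)$. Given the past, the output $Y$ of an iteration at the point $w$ satisfies*
$$\mathbb E[Y/m]=c\,\nabla\mathcal L(w)+\xi,\qquad \tfrac12\le c\le1,\qquad\|\xi\|\le5\sqrt{\eta\lambda/m}.$$
*For a suitable learning rate, the average iterate $\bar w$ satisfies*
$$\mathbb E\mathcal L(\bar w)-\min\mathcal L\le10D\sqrt{\frac{\eta\lambda}m}+\frac{2DR}{\sqrt N}\sqrt{1+\frac1m+\frac{\sigma^2d}{m^2}}.$$
*The expected number of draws per iteration is at most $e^{9\eta m/8}$.*

Once $m\ge2(R/\nu)^2\log(d/q)$, the bias is at most $10\nu\sqrt\eta$. This is the optimal order for robust mean estimation under a covariance bound [DKK+17].

## 6 Conclusion and Limitation

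Under Poisson subsampling, exact rejection enforces any hereditary condition on the batch. At orders below $1/q$, it adds nothing to an RDP bound that is already at least $\varepsilon_0(\alpha)$. For Gaussian noise we found the exact cost and the exact threshold.

Our equalities concern RDP, and we do not claim equality of the full $(\varepsilon,\delta)$ curves. Conditions that need many records, such as a stable majority, are not hereditary. Rejection is slow when safe batches are rare, as they can be in Section 5. A polynomial-time sampler for that application remains open.

## References

- [ACG+16] Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS 2016.
- [AR23] Awan, Rao. Privacy-aware rejection sampling. JMLR 2023.
- [BBDS13] Blocki, Blum, Datta, Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.
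- [BCSZ18] Borgs, Chayes, Smith, Zadik. Private algorithms can always be extended. arXiv, 2018.
- [BS16] Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CGH+24] Chua et al. Scalable DP-SGD: shuffling vs. Poisson subsampling. NeurIPS 2024.
- [DKK+17] Diakonikolas, Kamath, Kane, Li, Moitra, Stewart. Being robust (in high dimensions) can be practical. ICML 2017.
- [DL09] Dwork, Lei. Differential privacy and robust statistics. STOC 2009.
- [Gan25] Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv, 2025.
- [HKM22] Hopkins, Kamath, Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
- [HM26] Harrison, Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.
- [Kar68] Karlin. *Total Positivity*. Stanford University Press, 1968.
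- [KDH+20] Kotsogiannis, Doudalis, Haney, Machanavajjhala, Mehrotra. One-sided differential privacy. ICDE 2020.
- [KMV22] Kothari, Manurangsi, Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.
- [KNRS13] Kasiviswanathan, Nissim, Raskhodnikova, Smith. Analyzing graphs with node differential privacy. TCC 2013.
- [LKKO21] Liu, Kong, Kakade, Oh. Robust and differentially private mean estimation. NeurIPS 2021.
- [LT19] Liu, Talwar. Private selection from private candidates. STOC 2019.
- [Mir17] Mironov. Rényi differential privacy. CSF 2017.
- [MTZ19] Mironov, Talwar, Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
- [PS22] Papernot, Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR 2022.
- [RS16] Raskhodnikova, Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
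- [RZW23] Redberg, Zhu, Wang. Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. AISTATS 2023.
- [Tro15] Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
- [vEH14] van Erven, Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Transactions on Information Theory, 2014.
- [WMW+22] Wang, Mahloujifar, Wang, Jia, Mittal. Rényi differential privacy of Propose-Test-Release and applications to private and robust machine learning. NeurIPS 2022.

## A Proofs

### A.1 Proof of Theorem 4.1

By (1), it suffices to fix a batch $T\subseteq S$ and bound the left side of (2), with $\mathcal M$ the unsampled PTR. We use the same two cases as [WMW+22].

**Case 1: the local sensitivity exceeds $\tau$ at both $T$ and $T+x$.** Both margins are zero. So $\widehat\Delta$ has the same law on both inputs and passes with probability $\delta_0$. Conditioning on it bounds the moment by $(1-\delta_0)A_t(\sigma)+\delta_0A_t(\sigma\tau)$.

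**Case 2: otherwise.** Now $\|f_2(T+x)-f_2(T)\|\le\tau$, and the margins differ by 0 or 1. We claim that the output pair is a post-processing of $(P,Q)$. Obtain $\widehat\Delta$ by translating or reflecting the Laplace coordinate, or draw it afresh if the margins agree. In either branch the two Gaussian means are at most $1/\sigma$ standard deviations apart, so the answer can be generated from the Gaussian coordinate. Hence the moment is at most $C_t$.

**Tightness.** Take $S=\varnothing$ and $f_1(T)=|T|$. The query $f_2(T)=|T|$ attains the bound of Case 1. The query $f_2(T)=\tau\min(|T|,1)+(|T|-1)_+$ has $\Delta(\varnothing)=1$ and $\Delta(\{x\})=0$, and it attains $C_t$. ∎

### A.2 Proof of Theorem 4.3

**Lemma A.1.** *Let $t\notin[0,1]$ and $A\ge1$. Suppose the left side of (2) is at most $A$ whenever $T+x\in\mathcal H$. Let $\mathcal A$ be Algorithm 1. For all $S,x$ there is an $a\in[0,1]$ with*

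$$E_t(\mathcal A(S+x)\|\mathcal A(S))\le h_t(a;A).$$

*Proof.* Put $w_T=q^{|T|}p^{|S|-|T|}$ for $T\subseteq S$, and put $w_\bot=\gamma/(1-\gamma)$. Call a safe batch $T\subseteq S$ *open* if $T+x\in\mathcal H$, and *full* otherwise. Summing over the number of rejected draws gives

$$\mathcal A(S)=\frac1Z\Big[w_\bot\delta_\bot+\sum_{T\text{ open}}w_T\mathcal M(T)+\sum_{T\text{ full}}w_T\mathcal M(T)\Big],$$

where $Z$ is the normalizing constant.

By heredity, every safe batch of $S+x$ that contains $x$ has the form $T+x$ with $T$ open. Therefore

$$\mathcal A(S+x)=\frac1{Z'}\Big[w_\bot\delta_\bot+\sum_{T\text{ open}}w_T\big(p\mathcal M(T)+q\mathcal M(T+x)\big)+\sum_{T\text{ full}}p\,w_T\mathcal M(T)\Big].$$

Set $a=(w_\bot+\sum_{T\text{ open}}w_T)/Z$. Then $Z'/Z=a+p(1-a)=p+qa$.

Apply (1) to these two decompositions. Apart from the common factor $(p+qa)^{-t}$, the full batches contribute $(1-a)p^t$. The open batches and $\bot$ together contribute at most $aA$. ∎

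**Lemma A.2.** *Let $t\notin[0,1]$ and $A\ge1$. If $A(1-tq)\ge p^t$, then $\max_ah_t(a;A)=A$. Otherwise the maximum exceeds $A$.*

*Proof.* We have $h_t(1;A)=A$. The derivative in $a$ has the sign of the affine function

$$u(a)=(A-p^t)\big(p-(t-1)qa\big)-tq\,p^t.$$

Its endpoint values are

$$u(0)=p\big[A-p^{t-1}(1+(t-1)q)\big],\qquad u(1)=A(1-tq)-p^t.$$

Bernoulli's inequality gives $p^{1-t}\ge1+(t-1)q$, so $u(0)\ge0$. If $u(1)\ge0$, then $h_t$ is nondecreasing on $[0,1]$. If $u(1)<0$, then $h_t$ is strictly decreasing near 1. ∎

**The additive bound.** Take $A=e^{(\alpha-1)\varepsilon}$. Since $p^\alpha\le pA$, we have

$$h_\alpha(a;A)\le A(p+qa)^{1-\alpha}\le Ap^{1-\alpha}.$$

Since $p+qa\le1$, we also have $h_{1-\alpha}(a;A)\le\max\{p^{1-\alpha},A\}\le Ap^{1-\alpha}$. Lemma A.1 now gives the first claim.

**The maximum bound.** Let $\alpha<1/q$. For $t\in\{\alpha,1-\alpha\}$, differentiating in $q$ gives

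$$\log\frac{p^t}{1-tq}=\int_0^q\frac{\alpha(\alpha-1)z}{(1-z)(1-tz)}\,dz.$$

This proves the stated upper bound on $\varepsilon_0$. It also shows that the value at $t=1-\alpha$ is at most the value at $t=\alpha$. Hence $A=\exp((\alpha-1)\max\{\varepsilon,\varepsilon_0\})$ satisfies $A(1-tq)\ge p^t$ for both $t$. Lemmas A.1 and A.2 finish the proof. ∎

### A.3 Proof of Theorem 4.4

The upper bound is Lemma A.1 with $A=A_t(\sigma)$.

For the lower bound, rescale so that $\tau=1$, and fix $a\in(0,1)$. Let the records be $e_1$ or $e_2$, and let $f$ be their sum. Let $\mathcal H$ consist of the batches that contain no $e_2$, together with those that contain at most $k_n$ copies of $e_1$. This family is hereditary.

Let $S$ be $n$ copies of $e_1$ and let $x=e_2$. By the central limit theorem, we can choose $k_n$ so that $\Pr[\mathrm{Bin}(n,q)\le k_n]\to a$. Every batch of $S$ is safe, and it is open exactly when its size is at most $k_n$.

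Post-process the output $y$ to $(\mathbf 1[y_1\le k_n],y_2)$. The batch size fluctuates on the scale $\sqrt n$, while $\sigma$ is fixed. So under $S$, the first component equals the indicator of openness with probability tending to 1. The same holds under $S+x$, since the law of the number of copies of $e_1$ then has density at most $1/p$ with respect to its law under $S$.

Write $N_j=\mathcal N(j,\sigma^2)$. The two processed laws converge in total variation to

$$P_a=(1-a)\,\delta_{\rm full}\otimes N_0+a\,\delta_{\rm open}\otimes N_0,$$

$$Q_a=\frac{(1-a)p\,\delta_{\rm full}\otimes N_0+a\,\delta_{\rm open}\otimes(pN_0+qN_1)}{p+qa}.$$

Direct calculation gives $E_t(Q_a\|P_a)=h_t(a;A_t(\sigma))$. Rényi divergence is lower semicontinuous under convergence in total variation [vEH14]. So the supremum of the moment is at least $h_t(a;A_t(\sigma))$ for both $t$. Continuity in $a$ covers the endpoints. ∎

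### A.4 Proof of Theorem 4.5

Let $1<\alpha<1/q$. We first note that

$$\varepsilon^*(\alpha)=\varepsilon_{\rm SG}(\alpha)\iff A_\alpha(1-\alpha q)\ge p^\alpha.\tag{4}$$

Indeed, Theorem 4.4 with $a=1$ gives $\varepsilon^*\ge\varepsilon_{\rm SG}$. If the inequality in (4) holds, Theorem 4.3 gives equality. If it fails, Lemma A.2 and Theorem 4.4 give $\varepsilon^*>\varepsilon_{\rm SG}$.

At $\alpha=2$, the inequality in (4) reads $(e^{1/\sigma^2}-1)(1-2q)\ge1$, which is (3). This proves necessity.

Now assume (3), so that $e^{1/\sigma^2}\ge2$. Put $r=q/p$ and $v=1/\sigma^2$. Let $X=1+re^{W}$ with $W\sim\mathcal N(-v/2,v)$, so that $A_t=p^t\,\mathbb EX^t$. Let $Y$ have the Pareto density $q^{-1}y^{-1-1/q}$ on $y>1$, so that $\mathbb EY^t=1/(1-tq)$ for $t<1/q$. By (4), we must show that

$$\Gamma(t):=\mathbb EX^t-\mathbb EY^t\ge0\quad\text{on }[2,\bar t\,],\qquad\text{where }\bar t=1/q-1=1/r\ge8.$$

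**The endpoints.** We have $\Gamma(2)\ge0$ by (3). Also $\Gamma(\bar t)>0$, because

$$\mathbb EX^{\bar t}>\big(re^{v(\bar t-1)/2}\big)^{\bar t}\ge\Big(\frac{2^{(\bar t-1)/2}}{\bar t}\Big)^{\bar t}\ge2^{\bar t/2}\ge\bar t+1=\mathbb EY^{\bar t}.$$

**$\Gamma$ has at most four zeros.** Use the coordinate $z$ defined by $y=1+re^z$. The logarithm of the ratio of the densities of $X$ and $Y$ is

$$\Phi(z)=-\frac{(z+v/2)^2}{2v}-z+\Big(1+\frac1q\Big)\log(1+re^z)+\text{const}.$$

Its second derivative is

$$\Phi''(z)=-\frac1v+\Big(1+\frac1q\Big)\frac{re^z}{(1+re^z)^2}.$$

The equation $\Phi''=0$ is quadratic in $e^z$, so it has at most two solutions. By Rolle's theorem, the two densities agree at no more than four points.

We now apply Descartes' rule of signs for integrals [Kar68]. If a nonzero function $g$ on $(0,\infty)$ changes sign at most $j$ times, then $t\mapsto\int y^tg(y)\,dy$ has at most $j$ zeros in its open interval of absolute convergence. Hence $\Gamma$ has at most four zeros in $(-\infty,1/q)$.

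**Conclusion.** We have $\Gamma(0)=\Gamma(1)=0$, and $\Gamma(t)\to-\infty$ as $t\uparrow1/q$. So there is a third zero in $(\bar t,1/q)$. If $\Gamma(\alpha)<0$ for some $\alpha\in(2,\bar t)$, there would be two further zeros, one in $[2,\alpha)$ and one in $(\alpha,\bar t)$. That would make five, a contradiction. ∎

### A.5 Proof of Theorem 4.6

Write $A=A_\alpha(\sigma)$ and let $t\in\{\alpha,1-\alpha\}$. By (1), it suffices to fix $T\subseteq S$. Let $\beta$ and $\beta'$ be the probabilities of returning $\bot$ on $T$ and on $T+x$.

Heredity gives $\Delta^+(T+x)\le\Delta^+(T)$, and the definition gives $\Delta^+(T)\le\Delta^+(T+x)+1$. So either $\beta'=\beta$ or $\beta'=(1+s)\beta$.

In the first case, the two batches are both unsafe or both safe. The moment is then at most $\beta+(1-\beta)A\le A$.

In the second case, the two laws to be compared are

$$\beta\,\delta_\bot+s\beta\,\mathcal M(T)+(1-\beta')\,\mathcal M(T)$$

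and

$$\beta(1+qs)\,\delta_\bot+ps\beta\,\mathcal M(T)+(1-\beta')\big(p\mathcal M(T)+q\mathcal M(T+x)\big).$$

The last term of each vanishes if $T+x$ is unsafe. By (1), the moment is at most $\beta'K_t+(1-\beta')A$, where

$$K_t=\frac{(1+qs)^t+sp^t}{1+s}.$$

It remains to show that $K_t\le A$. We have $K_t=\mathbb E(1+U)^t$ for a variable $U\in\{-q,qs\}$ with mean 0 and variance $q^2s$. Since $s\le1$, we have $p\le1+U\le1/p$. Taylor's theorem gives

$$K_t\le1+\tfrac12\alpha(\alpha-1)\,q^2s\,p^{-\alpha-1}.$$

The subsampled Gaussian likelihood ratio is at least $p$, with mean 1 and variance $q^2(e^{1/\sigma^2}-1)$. For $\alpha\ge2$, Taylor's theorem therefore gives

$$A\ge1+\tfrac12\alpha(\alpha-1)\,q^2(e^{1/\sigma^2}-1)\,p^{\alpha-2}.$$

Since $s\le p^{2\alpha-1}(e^{1/\sigma^2}-1)$, we conclude that $K_t\le A$. ∎

### A.6 Proof of Proposition 4.7

Let the records lie in $[0,1]$. Let $f(T)$ be the strict-majority value if there is one, and 0 otherwise. A batch of $j$ identical records has margin at least $j-1$, for every $\tau$.

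Choose $n$ with $\Pr[\mathrm{Bin}(n,q)\ge k+1]\ge0.99$, and let $S_\theta$ be $n$ copies of $\theta$. Suppose $\mathcal A$ has both properties. Then $\mathcal A(S_\theta)$ lies within $2\sigma\tau$ of $\theta$ with probability at least $1/2$.

Values of $\theta$ spaced $5\sigma\tau$ apart give at least $1/(5\sigma\tau)$ disjoint such intervals. One of them has probability at most $5\sigma\tau$ under $\mathcal A(\varnothing)$. For that $\theta$,

$$E_2(\mathcal A(S_\theta)\|\mathcal A(\varnothing))\ge\frac1{20\sigma\tau}.$$

By group privacy for concentrated DP [BS16], the first property bounds the order-$\alpha$ divergence at distance $n$ by $n^2\rho\alpha$. So this moment is at most $e^{2\rho n^2}$. As $n$ does not depend on $\tau$, a small enough $\tau$ gives a contradiction. ∎

### A.7 Proof of Theorem 5.1

Part 1 follows from Theorem 4.5 and adaptive composition. For part 2, fix an iteration and condition on the past. Let $\mu=\nabla\mathcal L(w)$. Write $T_G$ and $T_B$ for the honest and corrupted parts of a batch.

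**Acceptance probability.** We use the matrix Chernoff bound [Tro15]. For independent $d\times d$ matrices $0\preceq X_i\preceq LI$ with $\sum_i\mathbb EX_i\preceq uI$,

$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge\lambda\Big]\le d\exp\Big(\frac{(e-1)u-\lambda}{L}\Big).$$

Apply it to $\sum_{i\in T_G}(g_i-\mu)(g_i-\mu)^\top$ for a Poisson batch, with $L=4R^2$ and $u=m\nu^2$. This matrix dominates the scatter of $T_G$, so $T_G\in\mathcal H$ with probability at least $1-q$.

Independently, $T_B$ is empty with probability $p^F$. The acceptance probability $Z$ therefore satisfies

$$\log(1/Z)\le(F+1)\log(1/p)\le\eta m/p\le9\eta m/8.\tag{5}$$

This proves the bound on the number of draws.

**Inclusion probabilities.** From now on $T$ is the accepted batch, and $\pi_i=\Pr[i\in T]$. Deleting $i$ keeps a batch safe and multiplies its weight by $p/q$. Hence $\pi_i\le q$, and likewise $\Pr[i,j\in T]\le q^2$ for $i\ne j$.

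The law of $T$ has KL divergence $\log(1/Z)$ from the Poisson law. Since the Poisson law is a product, this divergence is at least $\sum_i\mathrm{kl}(\pi_i\|q)$. For $\pi\le q\le1/2$, Taylor's theorem gives $\mathrm{kl}(\pi\|q)\ge(q-\pi)^2/(2pq)$. With (5), this yields

$$\sum_i(q-\pi_i)^2\le2q\eta m.\tag{6}$$

Set $c=\sum_i\pi_i/m$. By (6) and Cauchy–Schwarz, $1\ge c\ge1-\sqrt{2\eta}\ge1/2$.

**Bias.** Fix a unit vector $v$ and let $z_i=\langle g_i-\mu,v\rangle$. Then $m\langle\xi,v\rangle=\mathbb E\sum_{i\in T}z_i$. We split this expectation into three parts.

*Honest records.* Since $\sum_Gz_i=0$, inequality (6) gives

$$\Big|\sum_G\pi_iz_i\Big|=\Big|\sum_G(q-\pi_i)z_i\Big|\le\sqrt{2q\eta m\cdot n\nu^2}\le\sqrt{\eta\lambda m}.$$

*Corrupted records, when $|T_B|\le|T_G|$.* Let $\bar z$ be the mean of $z_i$ over $T$. Since $T$ is safe, $|T_G|\bar z^2\le2\lambda+2\sum_{T_G}z_i^2$. Therefore

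$$\sum_Tz_i^2\le\lambda+2|T_G|\bar z^2\le5\lambda+4\sum_{T_G}z_i^2.$$

The right side has expectation at most $5\lambda+4m\nu^2\le7\lambda$. Also $\mathbb E|T_B|\le\eta m$. By Cauchy–Schwarz, this part is at most $\sqrt{7\eta\lambda m}$.

*Corrupted records, when $|T_B|>|T_G|$.* Let $\mathbb E_0$ denote expectation under the unconditioned Poisson law. Since $|z_i|\le2R$, this part is at most

$$\frac{2R}Z\,\mathbb E_0\big[|T_B|\,2^{|T_B|-|T_G|}\big]\le4RqF\exp\Big(\tfrac98\eta m+qF-\tfrac12q(n-F)\Big)\le4R\eta m\,e^{-m/5}.$$

We have $e^{-m/5}\le m^{-1/2}$, $\lambda\ge4R^2$ and $\eta\le1/10$. So the last expression is at most $\sqrt{\eta\lambda m}$.

The three parts add up to at most $5\sqrt{\eta\lambda m}$, which proves the bound on $\|\xi\|$.

**Convergence.** The bounds on the inclusion probabilities give $\mathbb E|T|^2\le m^2+m$. Hence

$$\mathbb E\|Y/m\|^2\le V^2:=R^2\Big(1+\frac1m+\frac{\sigma^2d}{m^2}\Big).$$

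Use the update $w_{j+1}=\Pi(w_j-\kappa Y_j/m)$, where $\Pi$ is the projection and $\kappa=D/(V\sqrt N)$. Let $w^*$ be a minimizer. Expanding $\|w_{j+1}-w^*\|^2$, using convexity and summing over $j$ gives

$$\frac1N\sum_{j=1}^N\mathbb E\big[c_j\big(\mathcal L(w_j)-\mathcal L(w^*)\big)\big]\le\frac{DV}{\sqrt N}+5D\sqrt{\frac{\eta\lambda}m}.$$

Each loss difference is nonnegative and each $c_j\ge1/2$. Jensen's inequality for the average iterate completes the proof. ∎
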